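# Re-optimization via the self-dual embedding can be chaotic in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-dual embedding of a semidefinite program can be warm-started from a centered point next to a known solution. We ask what it returns if the data have not changed. For a program that has an optimal pair with zero duality gap, the exact limit of the new central path defines a map on the maximally complementary pairs. In the limit of vanishing initial barrier parameter, this map is the identity under strict complementarity, and it has a strict Lyapunov function if the primal or the dual solution is unique.

Without these assumptions its dynamics is universal. Every smooth flow without equilibria on a compact manifold is reproduced, to any prescribed $C^1$ accuracy, on an attractor of this map, for a suitable strictly feasible program with rational data and diagonal blocks of order at most two. In particular, one fixed program has a relatively open set of optimal pairs from which repeated re-optimization never converges and has a positive Lyapunov exponent.

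*Keywords:* Semidefinite programming; Self-dual embedding; Central path; Warm start; Strict complementarity

## 1. Introduction

Self-dual embeddings, introduced for linear programming (LP) in [20], are a standard way to start interior point methods. De Klerk, Roos and Terlaky [12] constructed one for semidefinite programming (SDP) and proved that its central path leads to a maximally complementary solution. They also noted [12, Remark 3] that the embedding can be built around other centered starting points, and suggested using this for re-optimization.

We put this suggestion to its simplest test. Take a maximally complementary optimal pair, move it to a nearby centered point with barrier parameter $\mu^0$, and solve the *same* problem again. Does the same pair come back? If not, what happens when the procedure is repeated?

Assume that an optimal pair with zero duality gap exists. Let $R_{\mu^0}$ be the resulting map on the maximally complementary pairs, and let $R$ be its limit as $\mu^0\to0$. We prove the following.

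(A) If strict complementarity holds, then $R$ is the identity.

(B) If it fails, but the primal or the dual solution is unique, then $R$ has a strict Lyapunov function. Every orbit either converges to a fixed point or has no maximally complementary accumulation point.

(C) In general there is no such order. Every smooth flow without equilibria on a compact manifold occurs, up to an arbitrarily small $C^1$ error, on an attractor of $R$ for a suitable strictly feasible program. The same holds for $R_{\mu^0}$ when $\mu^0$ is small.

The main result is (C). It gives orbits that depend exponentially on the initial solution, although each of their points is exactly optimal. Non-convergent orbits already occur when both optimal sets are line segments, so the uniqueness assumption in (B) is sharp.

Warm starts for homogeneous methods are studied in [17, 6], with the aim of saving iterations. We use the centered start of Chen, Goulart and Jones [6]. A homogeneous path that does not depend on the start is proposed in [8]. The dependence of the limit on the start is well understood for LP and strictly complementary linear complementarity problems [14, 3]; for strictly complementary semidefinite problems see [16]. Without strict complementarity the SDP central path may miss the analytic center [10], and descriptions of its limit appear in [18, 7]. These works concern a single solve, and we know of no study of the iterated map.

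Chaos has been observed in affine scaling methods [5, 4], where it is caused by the step length. Here the central path is followed exactly. Universality theorems are known for other dynamical systems, such as potential wells [19] and learning in games [2]. From [19] we borrow the idea of realizing a flow through Nash's embedding theorem.

Section 2 is preparatory and relates the limit of the central path to the starting point. In Section 3 we derive an equation for $R$ and prove (A) and (B). Section 4 is devoted to (C).

## 2. Centered starting points, limit points

As in [12], we consider the symmetric pair

$$\text{(P)}\quad \min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)-z_i=b_i\ (i=1,\dots,m),\ X\succeq0,\ z\ge0\},$$

$$\text{(D)}\quad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0,\ y\ge0\Big\}.$$

All these matrices are symmetric of order $n$ and have a prescribed block-diagonal pattern, possibly a single block. We use the trace inner product and the Frobenius norm; $\|\cdot\|_2$ is the spectral norm.

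Collect the variables of the homogeneous model in $U=\mathrm{diag}(X,y,\tau)$ and $V=\mathrm{diag}(S,z,\rho)$, of order $\bar n=n+m+1$. The operator

$$MU=\mathrm{diag}\Big(\tau C-\sum_iy_iA_i,\ \big(\mathrm{Tr}(A_iX)-\tau b_i\big)_i,\ b^Ty-\mathrm{Tr}(CX)\Big)$$

is skew-symmetric. The solutions of the homogeneous model form the cone

$$F=\{U\succeq0:\ MU\succeq0\}.$$

Its relative interior $\mathrm{ri}\,F$ consists of the maximally complementary solutions. We put $H=\mathrm{span}\,F$.

Let $U^0,V^0\succ0$ satisfy $U^0V^0=\mu^0I$, and put $G=(V^0-MU^0)/\mu^0$. The embedding of [12, Remark 3], with $\theta^0=1$, is

$$\min\{(\bar n+1)\mu^0\theta:\ V=MU+\theta\mu^0G,\ \ v=\mu^0(\bar n+1-\langle G,U\rangle),\ \ U,V\succeq0,\ \theta,v\ge0\}.$$

It does not require the start to be feasible for (P) or (D). The centrality conditions $UV=\mu I$ and $\theta v=\mu$ force $\theta=\mu/\mu^0$. Hence the central path is described by

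$$V=MU+\mu G,\qquad UV=\mu I,\qquad U,V\succ0. \tag{1}$$

Let $\Omega=\{V-MU:\ U,V\succ0\}$. For $G\in\Omega$ and $\mu>0$, system (1) is the centrality system of a strictly feasible monotone complementarity problem, so it has a unique solution $U(\mu,G)$, $V(\mu,G)$ [13]. The cone $\Omega$ is open and convex, and its dual cone is $F$. Therefore

$$\Omega=\{G:\ \langle G,U'\rangle>0\ \text{ for all }0\ne U'\in F\}.$$

As in [12, Lemma 2.3], skew-symmetry gives, at every solution of (1),

$$\langle G,U\rangle=\bar n,\qquad \langle G,U'\rangle=\mathrm{Tr}(U^{-1}U')+\mathrm{Tr}(V^{-1}MU')\quad\text{for all }U'. \tag{2}$$

**Lemma 2.1** (Limit map). *For $G\in\Omega$ the limit $\Lambda(G)=\lim_{\mu\to0}U(\mu,G)$ exists. The convergence is locally uniform in $G$, with all derivatives. The limit depends only on the projection of $G$ onto $H$, and $\Lambda$ is an analytic diffeomorphism from $\Omega\cap H$ onto $\mathrm{ri}\,F$. Moreover $\Lambda(cG)=\Lambda(G)/c$ for $c>0$, and $\langle G-G',\Lambda(G)-\Lambda(G')\rangle\le0$.*

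**Proof.** Write $G=V^1-MU^1$ with $U^1,V^1\succ0$. By (1) and (2),

$$\langle V^1,U\rangle+\langle U^1,V\rangle=\bar n+\mu\langle U^1,G\rangle,$$

so the path is bounded for $\mu\le1$. It is semialgebraic, and hence converges (cf. [10]) to a point of $F$.

For $U'\in F$, identity (2) gives $U'\preceq\langle G,U'\rangle U$ and $MU'\preceq\langle G,U'\rangle V$. In the limit,

$$\langle G,U'\rangle\Lambda(G)-U'\in F\qquad(U'\in F). \tag{3}$$

Taking $U'\in\mathrm{ri}\,F$ shows that $\Lambda(G)\in\mathrm{ri}\,F$. Homogeneity follows from $U(\mu,cG)=U(c^2\mu,G)/c$.

Next fix $G$, let $U=U(\mu,G)$, and write $U(\mu,G+\Delta)=U^{1/2}(I+Z)U^{1/2}$. System (1) becomes

$$(\mathrm{id}+\tilde M)Z=Z^2(I+Z)^{-1}-U^{1/2}\Delta U^{1/2}, \tag{4}$$

where $\tilde MZ=\mu^{-1}U^{1/2}M(U^{1/2}ZU^{1/2})U^{1/2}$. The operator $\tilde M$ is real and skew-symmetric, so $(\mathrm{id}+\tilde M)^{-1}$ has norm at most $1$, also on complex matrices.

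On the ball $\|Z\|\le1/4$, the map $Z^2(I+Z)^{-1}$ has norm at most $1/12$ and Lipschitz constant at most $7/9$. By the contraction principle, (4) has a solution in this ball, holomorphic in $\Delta$, whenever $\|U\|_2\|\Delta\|<1/8$. Thus the maps $U(\mu,\cdot)$, $\mu\le1$, extend to uniformly bounded holomorphic maps on a fixed complex neighborhood of $G$. By Montel's theorem they converge with all derivatives, and $\Lambda$ is analytic.

Let a dot denote the derivative in a real direction $\Delta$. Linearizing (4) gives $\|\dot Z\|^2=-\langle\Delta,\dot U\rangle$. Differentiating (2) gives $|\langle\Delta,U'\rangle|\le\|\dot Z\|\langle G,U'\rangle$ for $U'\in F$. Letting $\mu\to0$ we obtain

$$\|\dot\Lambda\|^2\le-\|\Lambda\|_2^2\langle\Delta,\dot\Lambda\rangle,\qquad \langle\Delta,U'\rangle^2\le-\langle G,U'\rangle^2\langle\Delta,\dot\Lambda\rangle\quad(U'\in F).$$

Since $\dot\Lambda\in H$, the first inequality shows that $\dot\Lambda=0$ if $\Delta\perp H$. The second shows that $\langle\Delta,\dot\Lambda\rangle<0$ if $0\ne\Delta\in H$. This proves the monotonicity, and shows that $\Lambda$ is an injective local diffeomorphism on the convex set $\Omega\cap H$.

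It remains to show that the image is closed in $\mathrm{ri}\,F$. Let $G_j\in\Omega\cap H$ and $\Lambda(G_j)\to U\in\mathrm{ri}\,F$. The $G_j$ are nonnegative on $F$ and $\langle G_j,\Lambda(G_j)\rangle=\bar n$, so they are bounded. By (3), an accumulation point $G$ satisfies $\langle G,U'\rangle U-U'\in F$ for all $U'\in F$. As $F$ is pointed, this implies $G\in\Omega$, and then $\Lambda(G)=U$. □

From now on we assume that (P) and (D) have an optimal pair with zero duality gap. Let $\mathcal O$ be the set of maximally complementary pairs $w=(X,y)$. It is the product of the relative interiors of the two optimal sets, and

$$\mathrm{ri}\,F=\{\tau(w,1):\ w\in\mathcal O,\ \tau>0\}.$$

Write $x=\mathrm{diag}(X,z)$ and $s=\mathrm{diag}(S,y)$. On $\mathcal O$ these matrices have constant, mutually orthogonal ranges $\mathcal B$ and $\mathcal N$. With subscripts denoting compressions, define

$$d=n+m-\dim\mathcal B-\dim\mathcal N,\qquad r=\bar n-d,\qquad \phi(w)=\log\det x_{\mathcal B}+\log\det s_{\mathcal N}.$$

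Strict complementarity means $d=0$. Gradients are taken in the affine hull of $\mathcal O$, and $J$ is the operator that changes the sign of the dual component.

For $U'\in H$ the $\rho$-component of $MU'$ vanishes. If $x',s',\tau'$ are the components of $(U',MU')$, then (2) reads

$$\langle G,U'\rangle=\mathrm{Tr}(x^{-1}x')+\mathrm{Tr}(s^{-1}s')+\tau'/\tau\qquad(U'\in H). \tag{5}$$

Along a central path, $\dim\mathcal B$ eigenvalues of $x$ have positive limits and $\dim\mathcal N$ are of order $\mu$. We call the remaining $d$ eigenvalues *intermediate*.

**Lemma 2.2** (Intermediate eigenvalues). *There are an analytic function $\psi$ on $\mathcal O$ and a constant $\kappa$ such that, whenever $\Lambda(G)=(w,1)$:*

(i) *the product of the intermediate eigenvalues of $x(\mu,G)$ is $(e^{\psi(w)}+o(1))\mu^\kappa$;*

(ii) $\langle G,(w',1)\rangle=\bar n+\langle\nabla\phi(w)+J\nabla\psi(w),\,w'-w\rangle$ *for all $w'\in\mathcal O$.*

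**Proof.** The solution of (4) gives $x(\mu,G+\Delta)=x^{1/2}Yx^{1/2}$, where $x=x(\mu,G)$ and $Y$ is holomorphic in $\Delta$ with $\|Y-I\|\le1/3$. Hence the exponent $\kappa_0$ in the Puiseux expansion $\det x(\mu,G)\sim c(G)\mu^{\kappa_0}$ does not depend on $G$.

The matrix $x_{\mathcal N}/\mu=(s^{-1})_{\mathcal N}$ is bounded by (5). Montel's theorem now shows that

$$\Theta(G)=\lim_{\mu\to0}(\log\det x-\kappa_0\log\mu),\qquad Q(G)=\lim_{\mu\to0}x_{\mathcal N}/\mu$$

are analytic, and that both limits commute with differentiation in $G$.

Let $\Lambda(G)=(w,1)$, and mark the components of this limit by a star. By (1),

$$z_i-\tau z_i^*=\mathrm{Tr}\big(A_i(X-\tau X^*)\big)+\mu(G_y)_i,\qquad S-\tau S^*=\mu G_X-\sum_i(y_i-\tau y_i^*)A_i .$$

Let a dot denote a derivative with respect to $\mu$ or $G$, with the starred quantities held fixed. Differentiate the first equation and evaluate $\langle s-\tau s^*,\dot x-\dot\tau x^*\rangle$. Since $s=\mu x^{-1}$ and $\langle s^*,x^*\rangle=0$, the result is

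$$\mu(\log\det x)^{\boldsymbol\cdot}=\mu\langle G_X,\dot X-\dot\tau X^*\rangle+(y-\tau y^*)^T(\mu G_y)^{\boldsymbol\cdot}+\dot\tau\langle s,x^*\rangle+\tau\langle s^*,\dot x\rangle. \tag{6}$$

Here $\langle s,x^*\rangle=O(\mu)$ by (5).

First differentiate with respect to $\mu$. Every bounded semialgebraic function $g$ satisfies $\mu\dot g\to0$. Thus the first three terms on the right of (6) tend to zero, and we obtain

$$\kappa_0=\langle s^*,Q(G)\rangle. \tag{7}$$

Next vary $G$ within the manifold on which the limiting $\tau$ equals $1$. Dividing (6) by $\mu$ and letting $\mu\to0$ gives the identity of differentials

$$\mathrm d\Theta=\langle G_X,\mathrm dX^*\rangle+\langle s^*,\mathrm dQ\rangle.$$

By (7), $\langle s^*,\mathrm dQ\rangle=-\langle Q,\mathrm ds^*\rangle$. By (5) with $U'=(0,\mathrm dy^*,0)$, we have $\langle Q,\mathrm ds^*\rangle=\langle G_y,\mathrm dy^*\rangle$. Hence

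$$\mathrm d\Theta=\langle G_X,\mathrm dX^*\rangle-\langle G_y,\mathrm dy^*\rangle.$$

By Lemma 2.1, $\Theta$ is therefore an analytic function of $w$ on this manifold. The affine function $w'\mapsto\langle G,(w',1)\rangle$ has gradient $J\nabla\Theta(w)$, and by (2) it has the value $\bar n$ at $w$. Both assertions follow with

$$\psi=\Theta-\log\det x^*_{\mathcal B}+\log\det s^*_{\mathcal N},\qquad \kappa=\kappa_0-\dim\mathcal N.\qquad\square$$

## 3. Re-optimization

**Definition 3.1.** Let $w\in\mathcal O$ have components $x,s$, and let $\mu^0>0$. Start the embedding at the centered point

$$x^0=\tfrac12\Big(x-s+\big((x-s)^2+4\mu^0I\big)^{1/2}\Big),\qquad s^0=x^0-x+s,\qquad \tau^0=1,\qquad \rho^0=\mu^0 .$$

If its central path converges to $\tau^+(w^+,1)$, we put $R_{\mu^0}(w)=w^+$.

This is the smoothed start of [6]. It tends to the given solution as $\mu^0\to0$.

**Lemma 3.1** (Re-optimization equation). *The map $(w,\mu^0)\mapsto R_{\mu^0}(w)$ extends analytically to $\mu^0=0$. For $R=R_0$, the point $R(w)$ is the unique $w^+\in\mathcal O$ with*

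$$\nabla\phi(w^+)+J\nabla\psi(w^+)=\frac{\bar n\,\nabla\phi(w)}{r+\langle\nabla\phi(w),w^+-w\rangle}. \tag{8}$$

**Proof.** Apply (5) at the starting point. The matrices $x^0$ and $s^0$ leave $\mathcal B$ and $\mathcal N$ invariant, so the projection of $G$ onto $H$ is determined by $x^0_{\mathcal B}$ and $s^0_{\mathcal N}$. These are analytic in $(w,\mu^0)$ up to and including $\mu^0=0$, where they equal $x_{\mathcal B}$ and $s_{\mathcal N}$. At $\mu^0=0$ the projection is thus the element $G(w)\in\Omega\cap H$ given by

$$\langle G(w),(w',1)\rangle=1+\mathrm{Tr}(x_{\mathcal B}^{-1}x'_{\mathcal B})+\mathrm{Tr}(s_{\mathcal N}^{-1}s'_{\mathcal N})=r+\langle\nabla\phi(w),w'-w\rangle. \tag{9}$$

Analyticity now follows from Lemma 2.1. By the same lemma, $R(w)=w^+$ holds if and only if $\Lambda(\tau^+G(w))=(w^+,1)$ for some $\tau^+>0$. Comparing the gradient and the value at $w^+$ in (9) with those in Lemma 2.2(ii) gives (8). □

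**Theorem 3.1** (Regular cases).

(i) *If $d=0$, then $R$ is the identity.*

(ii) *Let $d>0$, and suppose that (D) or (P) has a unique optimal solution. Put $\chi=\psi$ in the first case and $\chi=-\psi$ in the second, and let $E=\chi/d-\phi/r$. Then $E(R(w))>E(w)$ unless $R(w)=w$, and the fixed points of $R$ are the critical points of $E$. Every orbit with an accumulation point in $\mathcal O$ converges to a fixed point.*

**Proof.** If $d=0$, then $\psi=0$ and $r=\bar n$, so $w^+=w$ solves (8).

In case (ii) we have $J\nabla\psi=\nabla\chi$. Equation (8) shows that $w$ is fixed if and only if $\nabla E(w)=0$. By Lemma 2.2(ii), the function

$$\Psi(\tau(w,1))=\bar n\log\tau+(\phi+\chi)(w)$$

has gradient $\Lambda^{-1}$ on $\mathrm{ri}\,F$, so it is concave by Lemma 2.1. The gradient inequality at $U$, applied to the best multiple of $U'$, gives

$$\Psi(U')-\Psi(U)\le\bar n\log\big(\langle\nabla\Psi(U),U'\rangle/\bar n\big).$$

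Let $w^+=R(w)$, and let $a$ be the denominator in (8). For $U=(w^+,1)$ and $U'=(w,1)$ we have $\langle\nabla\Psi(U),U'\rangle=\bar nr/a$. Since $(d/\bar n)E=(\phi+\chi)/\bar n-\phi/r$, we obtain

$$\frac d{\bar n}\big(E(w^+)-E(w)\big)\ge\log\frac ar-\frac{\phi(w^+)-\phi(w)}r. \tag{10}$$

Consider the $r$ positive numbers formed by $1$ and the eigenvalues of $x_{\mathcal B}^{-1}x^+_{\mathcal B}$ and $s_{\mathcal N}^{-1}s^+_{\mathcal N}$. The right side of (10) is the logarithm of the ratio of their arithmetic and geometric means. It is therefore positive unless $w^+=w$. On compact subsets of $\mathcal O$ it is at least $c\|w^+-w\|^2$ for some $c>0$. Moreover (8) gives

$$(d/\bar n)\nabla E(w^+)=\nabla\phi(w)/a-\nabla\phi(w^+)/r,$$

so on compact sets $\|\nabla E(w)\|=O(\|w^+-w\|)$.

Convergence now follows by the argument of [1]. Let $\bar w\in\mathcal O$ be an accumulation point of an orbit $(w_j)$. Then $\epsilon_j=E(\bar w)-E(w_j)$ decreases to zero, and $\bar w$ is fixed by continuity. Near $\bar w$, Łojasiewicz's inequality gives $\epsilon_j^{\,\vartheta}=O(\|\nabla E(w_j)\|)$ for some $\vartheta\in(0,1)$. Hence

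$$\|w_{j+1}-w_j\|=O\big(\epsilon_j^{1-\vartheta}-\epsilon_{j+1}^{1-\vartheta}\big)$$

as long as $w_j$ is near $\bar w$. Summing shows that the orbit eventually stays near $\bar w$ and has finite length. □

The following example, which uses the mechanism of the one in [10], shows that the other alternative in (B) occurs.

**Example 3.1.** Let (D) be

$$\max\ -y_3\quad\text{s.t.}\quad S=\begin{pmatrix}y_1&y_2&0\\y_2&y_3-1&0\\0&0&1-y_1\end{pmatrix}\succeq0,\quad y\ge0.$$

Its solutions are $y=(\eta,0,1)$ with $0\le\eta\le1$. The only solution of (P) is $X=\mathrm{diag}(0,1,0)$, $z=0$. Here $d=1$, $r=6$ and $\phi=2\log\eta+\log(1-\eta)$.

Consider a path with limit $(w,1)$. Its intermediate eigenvalue is $z_2=-2X_{12}+O(\mu)$. The $(2,1)$ entry of $XS=\mu I$ gives $z_2\sim2y_2/\eta$, so $z_2\sim(2\mu/\eta)^{1/2}$. Therefore

$$E=\tfrac16\log\frac{\eta}{1-\eta}+\text{const}.$$

By Theorem 3.1, $\eta$ increases to $1$ along every orbit of $R$. Repeated re-optimization thus destroys maximal complementarity in the limit.

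## 4. Attractors of re-optimization

**Theorem 4.1** (Universality). *Let $f$ be a smooth vector field without zeros on a compact smooth manifold $\Sigma$ without boundary. Let $\mathcal V$ be a $C^1$ neighborhood of its time-one map. Then there are an integer $K$ and a strictly feasible pair (P), (D), with rational data and blocks of order at most two, such that the following holds for every sufficiently small $\mu^0\ge0$. There is a $C^1$ embedding $\iota:\Sigma\to\mathcal O$ for which*

(i) *$R_{\mu^0}$ maps $\iota(\Sigma)$ onto itself and has no fixed point on it;*

(ii) *$\iota(\Sigma)$ attracts all orbits starting in a neighborhood of it in $\mathcal O$;*

(iii) $\iota^{-1}\circ R_{\mu^0}^K\circ\iota\in\mathcal V$.

The proof has three steps. We first build programs for which $\phi$ and $\psi$ are explicit. We then tune them so that $R$ is a short step along a prescribed field $J\nabla h$. Finally we choose $h$ so that this field has $\Sigma$ as an attractor.

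The optimal sets will be cubes $[0,1]^k$, with coordinates $\xi$ for (P) and $\eta$ for (D). Equation (8) keeps its form in such affine coordinates. Below, $\alpha_l(\xi)$ and $\beta_l(\eta)$ denote affine functions that are positive on the open cube.

A *cell* consists of one or two pairs $(\alpha_l,\beta_l)$, a subspace $\mathcal U$, a linear form $\ell$ on $\mathcal U$, and an integer $\nu\ge0$. We use three types.

| type | pairs | $\mathcal U$ | $\ell(u)$ | $\Gamma(\xi,\eta)$ |
|---|---|---|---|---|
| single | one | $\mathbb R$ | $u_1$ | $\beta_1/\alpha_1$ |
| plus | two | $\{u\in\mathbb R^2:u_1=u_2\}$ | $u_1$ | $(\alpha_1/\beta_1+\alpha_2/\beta_2)^{-1}$ |
| minus | two | $\mathbb R^2$ | $u_1+u_2$ | $\beta_1/\alpha_1+\beta_2/\alpha_2$ |

In each case $\Gamma=\max\{\ell(u)^2:\ u\in\mathcal U,\ \sum_l(\alpha_l/\beta_l)u_l^2\le1\}$.

Take finitely many cells, and number all their pairs $l=1,\dots,L$. Assume that all $\xi_i$ and $1-\xi_i$ occur among the $\alpha_l$, and all $\eta_i$ and $1-\eta_i$ among the $\beta_l$. The variables of (D) are:

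- $\eta\in\mathbb R^k$;
- one vector $u\in\mathcal U$ for each cell;
- a vector $e$ in the subspace $\mathcal E=\{e\in\mathbb R^L:\ \sum_le_l\nabla\alpha_l=0\}$.

The matrix $S$ has the diagonal blocks

$$S_l=\begin{pmatrix}\beta_l(\eta)&u_l\\u_l&e_l\end{pmatrix},\qquad l=1,\dots,L,$$

and, for each cell, $\nu$ scalar blocks equal to $\ell(u)$. The objective is to maximize $-\sum_l\alpha_l(0)e_l$.

To obtain the symmetric form, we let $y\ge0$ consist of $\eta$ together with the coordinates of $e$ and of the vectors $u$ in fixed bases, each of these coordinates increased by $1$. The constant in the objective is dropped. The data are rational if the $\alpha_l$, the $\beta_l$ and the bases are.

**Lemma 4.1** (Cells). *The resulting problems are strictly feasible, and their optimal sets are cubes with coordinates $\xi$ and $\eta$. Furthermore $d=\sum\nu$, $r=2L+m+1$, and*

$$\phi=\sum_l\big(\log\alpha_l(\xi)+\log\beta_l(\eta)\big)+\sum_i\log\eta_i,\qquad \psi=\text{const}-\sum_{\text{cells}}\frac\nu2\log\Gamma .$$

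**Proof.** On $\mathcal E$ the objective equals $-\sum_l\alpha_l(\xi)e_l$ for every $\xi$. Since $e\ge0$ at feasible points, the solutions of (D) are given by $e=0$, $u=0$, $\eta\in[0,1]^k$.

The equations of (P) say that $\mathrm{Tr}(XS(y))+z^Ty+b^Ty$ does not depend on $y$. Complementarity with an interior $\eta$ means that $z=0$ and that the blocks of order two are $X_l=\mathrm{diag}(0,a_l)$. Independence of $u$ then forces the nonnegative scalar blocks of $X$ to vanish. Independence of $e$ means that $a_l=\alpha_l(\xi)$ for some $\xi$. This $\xi$ is unique, and $X\succeq0$ if and only if $\xi\in[0,1]^k$.

So the duality gap is zero and the optimal sets are the two cubes. As they are nonempty and bounded, both problems are strictly feasible. The formulas for $d$, $r$ and $\phi$ follow by inspection.

Consider a path with limit $(w,1)$, and a cell with $\nu>0$. Let $\sigma_j$ and $\omega_j=\mu/\sigma_j$, $j=1,\dots,\nu$, be its scalar blocks in $S$ and $X$, and put $\omega=\sum_j\omega_j$. By (1) there is $u=u(\mu)\in\mathcal U$ with

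$$(S_l)_{12}=u_l+O(\mu),\qquad \sigma_j=\ell(u)+O(\mu).$$

The equation $X_lS_l=\mu I$ gives $(X_l)_{12}=-c_lu_l+O(\mu)$, where

$$c_l=(X_l)_{22}/(S_l)_{11}\to\alpha_l(\xi)/\beta_l(\eta).$$

Since $z=O(\mu)$, the primal equations belonging to the variables $u$ give

$$2\sum_lc_lu_l\tilde u_l=\omega\,\ell(\tilde u)+O(\mu\|\tilde u\|)\qquad(\tilde u\in\mathcal U).$$

Choose $\tilde u$ to represent $\ell$ in the inner product with weights $c_l$. Then $\ell(\tilde u)\to\Gamma$, and the left side equals $2\ell(u)$. Also $\mu=o(\omega)$, because $\sigma_j\to0$. Hence $\sigma_j\sim\Gamma\omega/2$ for every $j$, and consequently

$$\omega_j\sim\big(2\mu/(\nu\Gamma)\big)^{1/2}.$$

Taken over all cells, these are the $d$ intermediate eigenvalues. Lemma 2.2(i) gives the formula for $\psi$. □

We now change coordinates, replacing each coordinate $t$ of $(\xi,\eta)$ by

$$\int_{1/2}^t\big(p^{-2}+(1-p)^{-2}\big)^{1/2}\,\mathrm dp .$$

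This identifies $(0,1)^{2k}$ with $\mathbb R^{2k}$. We call the new coordinates *flat*. They turn the metric $-\nabla^2\phi_0$ into the Euclidean one, where

$$\phi_0=\sum_i\log\big(\xi_i(1-\xi_i)\eta_i(1-\eta_i)\big).$$

**Lemma 4.2** (Approximation). *Let $h$ be smooth on $\mathbb R^{2k}$, let $B$ be a closed ball, and let $\varepsilon>0$. For every sufficiently large integer $K$ there is a program as in Lemma 4.1, with rational data, such that in flat coordinates*

$$\|K(R_{\mu^0}-\mathrm{id})-J\nabla h\|_{C^1(B)}<\varepsilon$$

*for all sufficiently small $\mu^0\ge0$.*

**Proof.** By Lemma 3.1 it suffices to treat $\mu^0=0$. We work in the original coordinates, on a closed cube $B'\subset(0,1)^{2k}$ containing $B$. There the target field is $-(\nabla^2\phi_0)^{-1}J\nabla h$.

Consider the functions $\log(1+p(\xi)q(\eta))$, where $p$ and $q$ are affine and positive on $[0,1]^k$. Replacing $p$ by $tp$ and expanding at $t=0$ shows that their closed linear span in $C^2(B')$ contains all $p^jq^j$. For fixed $j$, the powers $p^j$ span the polynomials in $\xi$ of degree at most $j$, and likewise for $q^j$. So the span is dense, and we may assume that

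$$h=\frac1{\nu_0}\sum_jn_j\log\big(1+p_j(\xi)q_j(\eta)\big)$$

with integers $\nu_0>0$ and $n_j\ne0$, and with rational $p_j,q_j$.

Split $\phi=\phi_P(\xi)+\phi_D(\eta)$, and call $\psi-\phi_P+\phi_D$ the *excess*. We ignore additive constants. By Lemma 4.1, a single cell adds $(\nu/2-1)(\log\alpha_1-\log\beta_1)$ to the excess. We choose the cells in four rounds.

1. For each $j$ take a cell with pairs $(p_j,1)$, $(1,q_j)$ and with $\nu=4|n_j|$. Its type is plus or minus according to the sign of $n_j$. The excess is then $2\nu_0h$ plus an integer combination of the functions $\log p_j$, $\log q_j$ and $\log\eta_i$.

2. Cancel this combination by single cells with pairs $(p_j,1)$, $(1,q_j)$ or $(1,\eta_i)$ and with $\nu\in\{0,4\}$.

3. For each $i$ add $\nu_0K$ single cells with pair $(\xi_i,\eta_i)$ and as many with pair $(1-\xi_i,1-\eta_i)$, all with $\nu=2$. The excess does not change.

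4. Add single cells with pair $(1,1)$ and $\nu=0$, at least one, until $r\ge\max(K^2,d)$. Then raise $\nu$ in the last of them until $d=r$. This round affects neither $\phi$ nor $\nabla\psi$.

For the resulting program,

$$\bar n=2r,\qquad J\nabla\psi=\nabla\phi+2\nu_0J\nabla h,\qquad \phi=\nu_0K\phi_0+\phi_1,$$

where $\phi_1$ does not depend on $K$. With $w^+=w+\zeta/K$, equation (8) becomes

$$\frac{\nabla\phi(w+\zeta/K)-\nabla\phi(w)}{\nu_0}+J\nabla h(w+\zeta/K)+\frac{\nabla\phi(w)}{\nu_0}\cdot\frac{\langle\nabla\phi(w),\zeta\rangle/K}{r+\langle\nabla\phi(w),\zeta\rangle/K}=0 .$$

For $w\in B'$ and bounded $\zeta$, the last term and its derivatives are $O(K/r)=O(1/K)$. So as $K\to\infty$ the left side converges in $C^1$ to $\nabla^2\phi_0(w)\zeta+J\nabla h(w)$.

By the implicit function theorem, the equation has solutions $\zeta_K(w)$ that converge in $C^1(B')$ to the target field. The uniqueness in Lemma 3.1 gives $R(w)=w+\zeta_K(w)/K$. □

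Let $\Phi$ be a diffeomorphism of a Euclidean space, and let $\Sigma$ be a compact invariant submanifold. We call $\Sigma$ *normally attracting* if $T\Sigma$ has a continuous $D\Phi$-invariant complement $T'$ such that, for some $\lambda>c\ge0$,

$$\|D\Phi^j|_{T'}\|=O(e^{-\lambda j}),\qquad \|D\Phi^{-j}|_{T\Sigma}\|=O(e^{cj})\qquad(j\ge0).$$

We use the persistence theorem [11, Theorem 4.1]. It provides a neighborhood $W$ of such a $\Sigma$ with the following property. Every map sufficiently $C^1$-close to $\Phi$ near $\overline W$ has an invariant $C^1$ manifold that attracts $W$ and contains all compact invariant subsets of $W$. This manifold tends to $\Sigma$ in $C^1$ as the map tends to $\Phi$.

**Lemma 4.3** (Flows). *Let $\Sigma$ and $f$ be as in Theorem 4.1. For some $k$ there are a smooth embedding $\Sigma\subset\mathbb R^{2k}$ and a smooth compactly supported function $h$ such that $J\nabla h=f$ on $\Sigma$, and $\Sigma$ is normally attracting for the time-one map of $J\nabla h$.*

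**Proof.** Fix a Riemannian metric on $\Sigma$. Choose $c\ge0$ such that the derivative of the flow of $f$ at time $T$ has norm at most $e^{c|T|}$, and let $\lambda>c$.

On $\Sigma\times\mathbb R$, with last coordinate $t$, define a quadratic form on covectors $(p,q)$ by

$$|p|^2+2q\,p(f)-\lambda tq^2=|p+qf^\flat|^2-(|f|^2+\lambda t)q^2,$$

where $f^\flat$ is the covector dual to $f$. Since $f$ has no zeros, this form is nondegenerate for $|t|\le t_0$, for some $t_0>0$. Its inverse is a Lorentzian metric $\gamma$. The gradient of the function $t$ with respect to $\gamma$ is $f-\lambda t\,\partial_t$.

We embed $\Sigma_1=\Sigma\times(-t_0,t_0)$ isometrically, in the manner of [9]. Take a smooth embedding $\iota_1$ of $\Sigma\times\mathbb R$ into a Euclidean space. Scale it so that its induced metric minus $\gamma$ is positive definite on $\Sigma_1$. By Nash's theorem [15], this difference is induced by a smooth map $\iota_2$ into a Euclidean space. After padding with zero coordinates, $(\iota_1,\iota_2)$ embeds $\Sigma_1$ in $\mathbb R^k\times\mathbb R^k$, and the form $\langle w,Jw\rangle$ induces $\gamma$.

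As $\gamma$ is nondegenerate, the $J$-orthogonal projection $\pi$ onto $\Sigma_1$ is defined and smooth near $\Sigma=\Sigma\times\{0\}$. There we put

$$h(w)=t(\pi(w))-\frac{\lambda'}2\big\langle w-\pi(w),J(w-\pi(w))\big\rangle,$$

and we cut $h$ off further away. Near $\Sigma$,

$$J\nabla h=J\nabla(t\circ\pi)-\lambda'(w-\pi(w)).$$

On $\Sigma_1$ this field is tangent to $\Sigma_1$ and equals $f-\lambda t\,\partial_t$.

The linearized flow along $\Sigma$ preserves $T\Sigma$ and $T\Sigma_1$. At time $T\ge0$ it acts on $T\Sigma_1/T\Sigma$ as $e^{-\lambda T}$. On $\mathbb R^{2k}/T\Sigma_1$ its generator is $-\lambda'\,\mathrm{id}$ plus an operator independent of $\lambda'$. For large $\lambda'$ its norm on that quotient is therefore $O(e^{-(\lambda+1)T})$. Hence its norm on $\mathbb R^{2k}/T\Sigma$ is $O(e^{-\lambda T})$.

Since $\lambda>c$, the usual geometric series converges and yields a continuous invariant complement of $T\Sigma$ with this rate of contraction. □

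**Proof of Theorem 4.1.** Take $h$ from Lemma 4.3, and let $\Phi$ be the time-one map of $J\nabla h$. Apply Lemma 4.2 on a large ball, with $\varepsilon\to0$ and $K\to\infty$. Euler's method converges together with its variational equation, so $R_{\mu^0}^K\to\Phi$ in $C^1$ near $\Sigma$.

For small $\varepsilon$ and large $K$, the persistence theorem gives a manifold $\Sigma'=\iota(\Sigma)$ that is invariant under $R^K_{\mu^0}$, attracts $W$ under this map, and satisfies (iii).

The compact set $R_{\mu^0}(\Sigma')$ is also invariant under $R_{\mu^0}^K$. It lies in $W$, because $R_{\mu^0}$ moves points by $O(1/K)$. Hence it is contained in $\Sigma'$, and since $R^K_{\mu^0}(\Sigma')=\Sigma'$ it equals $\Sigma'$. Property (ii) follows by continuity. Finally, $K(R_{\mu^0}-\mathrm{id})$ is close to $f$ on $\Sigma'$, so there is no fixed point on $\Sigma'$. □

**Corollary 4.1.** *For each of the following statements there is a strictly feasible pair (P), (D), with rational data and blocks of order at most two, for which it holds for all sufficiently small $\mu^0\ge0$.*

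(i) *Both optimal sets are line segments, and no orbit of $R_{\mu^0}$ starting in a certain nonempty open subset of $\mathcal O$ converges.*

(ii) *For every $w$ in a certain nonempty open subset of $\mathcal O$, the orbit of $w$ does not converge and*

$$\liminf_{j\to\infty}\frac1j\log\|DR_{\mu^0}^{\,j}(w)\|>0 .$$

**Proof.** For (i), take $k=1$ and, in flat coordinates, $h=\xi^2/2-\xi^4/4-\xi\eta$. Then $J\nabla h=(\xi-\xi^3-\eta,\ \xi)$ is the van der Pol field, which has a hyperbolic attracting cycle. The preceding proof applies with this cycle in place of $\Sigma$. An orbit attracted to a compact set without fixed points cannot converge.

For (ii), let $f$ be an Anosov field, for instance the geodesic field on the unit tangent bundle of a closed hyperbolic surface. Non-convergence follows as in (i).

Along $\Sigma$, the space $\mathbb R^{2k}$ splits into the unstable bundle of $f$ and an invariant complement on which the powers $D\Phi^j$, $j\ge0$, are bounded. Write $\zeta=\zeta^u+\zeta'$ accordingly. For a large integer $T$, the derivative $D\Phi^T$ maps the cones $\|\zeta'\|\le\|\zeta^u\|$ strictly into one another, and on them it multiplies $\|\zeta^u\|$ by more than $2$.

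These strict inequalities extend to a neighborhood of $\Sigma$, and to all maps $C^1$-close to $\Phi^T$. In particular they hold for $R_{\mu^0}^{KT}$ on a forward invariant neighborhood of $\Sigma'$, when $\varepsilon$ is small and $K$ is large. On that neighborhood the lower limit is at least $(\log2)/(KT)$. □

**Remark 1.** Blocks of order two are three-dimensional Lorentz cones, so Theorem 4.1 and Corollary 4.1 already hold for second-order cone programs. By contrast, a solvable LP always has $d=0$, and then $R$ is the identity.

**Remark 2.** The map $R$ does not depend on the particular formula in Definition 3.1. By the proof of Lemma 3.1, it arises from any family of centered starts that converge to the given solution and leave $\mathcal B$ and $\mathcal N$ invariant. On the other hand, a restart from a point of the previous central path leaves $G$ unchanged and returns the previous limit. The drift is caused by discarding $G$ and keeping only the solution.

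**Remark 3.** A flow with equilibria can be included in Theorem 4.1 by taking its product with a rotation of the circle.

**Remark 4.** All results concern exact limits of central paths, and we make no claim about floating-point solvers. We give no bound on the size of the programs in Theorem 4.1, and their deficiency $d$ is large. The smallest $d$ that allows an attractor without fixed points remains to be determined.
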